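\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HI}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Brk}{Brk}

\begin{document}

\title{On openness and subdifferential chain rules\\ of multilinear models of high rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

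\begin{abstract}
We prove an open mapping theorem for real multilinear models. Let $F$ have $N$ outputs and be affine in each of $k$ blocks of variables. If the critical set of every nontrivial linear combination of the outputs has codimension greater than $k(N-1)$, then $F$ is locally surjective everywhere. Hence the Clarke and limiting chain rules hold with equality for every locally Lipschitz loss, and convex losses have no spurious local minima. The threshold is optimal for all $k,N\ge2$. If the corresponding codimension for the $k$-linear part of $F$ is at least $2^{k+1}N$, we also obtain a global error bound with the optimal H\"older exponent $1/k$. For a sum of $d$ multiaffine units, each with $N$ outputs that are linearly independent modulo constants, we show that $d\ge N$ gives local surjectivity everywhere and that $d=N-1$ need not. This confirms a conjecture of Guan and So on CP factorization and covers higher-order and neural factorization machines. For tensor networks on a fixed connected graph of edge connectivity $\kappa$, the common bond dimension that guarantees the chain rule, for all physical dimensions and any $N$ independent linear measurements, has order exactly $N^{1/\kappa}$.

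\medskip
\noindent{\bf Keywords:} subdifferential chain rule, local surjection property, multilinear mapping, Birch rank, error bound, tensor networks, factorization machine

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 14P10, 15A69, 49J52, 49J53, 90C26
\end{abstract}

\section{Introduction}

Many training objectives have the form $\ell\circ F$, where $F$ is a smooth model and $\ell$ collects a nonsmooth loss and any nonsmooth layers. Practical algorithms treat the elements of $J_F(x)^\T\partial_C\ell(F(x))$ as subgradients, although this set can be strictly larger than $\partial_C(\ell\circ F)(x)$. Tian and So~\cite{TS} determined when the chain rule is exact for two-layer ReLU networks. Guan and So~\cite{GS} began the corresponding study of multilinear models, using Clarke's observation that local surjectivity of $F$ suffices. They verified this property everywhere for overparameterized matrix factorization and factorization machines (FMs). They also conjectured that it holds everywhere for CP factorization beyond some latent dimension, and named this as the obstacle to treating a range of neural architectures~\cite[Sections~3.4 and~3.5.3]{GS}.

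Behind their conjecture is a general question: what makes an overparameterized multilinear mapping open? Matrix multiplication is well understood~\cite{Beh,NR,LKB}, by arguments that are special to matrices. In general, even a surjective bilinear mapping need not be open~\cite{Hor}. The Morse index gives a sufficient condition of second order~\cite[Chapter~20]{AS}, but a mapping with three or more factors has points at which its Jacobian and Hessian both vanish. Higher-order conditions exist, and the lack of an invariant that could play the role of the index in them is pointed out in~\cite{BMP}.

We show that for multilinear mappings a suitable invariant is the \emph{Birch rank} $\Brk(F)$, the least codimension of the critical set of a nontrivial linear combination of the outputs. Let $F$ have $N$ outputs and be affine in each of $k\ge2$ blocks. Our results are the following.
\begin{itemize}
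\item If $\Brk(F)>k(N-1)$, then $F$ is locally surjective everywhere (Theorem~\ref{thm:main}). For all $k,N\ge2$ there is a $k$-linear mapping of Birch rank $k(N-1)$ for which the chain rule fails and a least-squares loss has a spurious local minimum (Example~\ref{ex:sharp}).
\item If the $k$-linear part of $F$ has Birch rank at least $2^{k+1}N$, then
\[
\dist(x,F^{-1}(y))\le C\|F(x)-y\|^{1/k}
\]
for all $x$ and $y$, with a single constant $C$ (Theorem~\ref{thm:holder}).
\item A sum of $d$ multiaffine units, each with $N$ outputs that are linearly independent modulo constants, is locally surjective everywhere once $d\ge N$. This bound cannot be lowered in general (Theorem~\ref{thm:width}).
\end{itemize}
The last result proves the conjecture of Guan and So and applies to higher-order and neural FMs. The first two apply to tensor networks of large bond dimension on any connected graph, with or without cycles (Theorem~\ref{thm:network}). We also correct one statement of~\cite{GS} (Remark~\ref{rmk:correction}).

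That high rank forces good behavior is a principle going back to Birch~\cite{Bir}. Over $\mathbb{C}$ it yields flatness, and therefore openness; see, e.g.,~\cite{KZ}. Over other fields, there are results on Zariski density of rational points on varieties of high rank~\cite{LS,LSZ} and on abundance of rational points on multilinear varieties~\cite{BL,CY}. Moving one block at a time inside a fiber, as we do, is a familiar device in that literature. However, Zariski density says nothing about a Euclidean neighborhood of a given real point. In fact, high rank alone does not imply real openness: the cubic $\sum_{i=1}^na_ib_i^2$ has Birch rank $n$ and a local minimum at $a=(1,\dots,1)$, $b=0$. For $k=2$, the openness assertion of Theorem~\ref{thm:main} can be deduced from the index criterion in~\cite{AS}. To our knowledge it is new for every $k\ge3$.

Openness also governs local minima~\cite{NR,LKB}. Under each of our conditions, all local minima are global for every convex loss. Earlier guarantees for tensor models concern, for instance, local minima with a vanishing unit~\cite{HV}, or minimum-norm local minima of tree networks with a realizable squared loss~\cite{FWBH}. Those results require less overparameterization than ours. Spurious local minima do occur in tensor rings~\cite{CLL}, and for networks with smooth activations they can persist at every width~\cite{DLS}. The closest quantitative result is the gradient inequality of~\cite{ERA} for deep matrix factorization, which holds at small loss when the outer factors are bounded. Our error bound needs high rank and is not a gradient inequality, but it is global and is not tied to an architecture.

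Section~\ref{sec:prelim} fixes the terminology and describes the models. Section~\ref{sec:main} contains the extremal example, the general theorems, and their tensor and neural consequences. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\bbB$ for the closed unit ball, and $\bbS^m$ for the unit sphere of $\R^{m+1}$. The Jacobian of $F$ is $J_F$, and a point $x$ is \emph{regular} if $J_F(x)$ is surjective. For a function $f$ on a real vector space, $\Crit(f)=\{x:\nabla f(x)=0\}$.

Let $V=V_1\times\dots\times V_k$ be a product of Euclidean spaces, with $k\ge2$. A mapping $F:V\to\R^N$ is \emph{$k$-affine} (\emph{$k$-linear}) if it is affine (linear) in each block when the others are fixed. The \emph{$k$-linear part} of a $k$-affine mapping is the sum of its terms of degree $k$. A mapping is \emph{multiaffine} if it is affine in each scalar variable.

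\begin{definition}
For a polynomial mapping $F:V\to\R^N$, put $F_\lambda=\langle\lambda,F\rangle$. The (real) \emph{Birch rank} of $F$ is
\[
\Brk(F)=\min_{\lambda\in\R^N\setminus\{0\}}\codim\Crit(F_\lambda),\qquad\text{where }\codim\varnothing=\infty.
\]
\end{definition}

Dimensions of real sets are semialgebraic dimensions. We use three standard facts about them~\cite{BCR}. First, a nonempty semialgebraic set has a nonempty relatively open subset that is a smooth embedded submanifold of the same dimension. Second, the union of a $p$-dimensional semialgebraic family of sets of codimension at least $c$ has codimension at least $c-p$. Third, the dimension of the real zero set of a polynomial system is at most the complex dimension of its complex zero set. We also use that a continuous matrix-valued function has constant rank on a nonempty open set, namely the set where its rank is largest.

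\subsection{Generalized differentiation theory}

For a locally Lipschitz $f$, we denote the Fr\'echet, limiting and Clarke subdifferentials by $\widehat\partial f$, $\partial f$ and $\partial_Cf$. Thus $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points tending to $x$, and $\partial_Cf(x)$ is its convex hull~\cite{RW}.

\begin{definition}
A mapping $F$ is \emph{locally surjective} at $x$ if $F(x+t\bbB)$ is a neighborhood of $F(x)$ for each $t>0$. It is \emph{open} if it is locally surjective everywhere.
\end{definition}

The following consequences are standard; see~\cite[Theorem~2.3.10]{Cla} for the Clarke rule and~\cite{NR,LKB} for local minima.

\begin{lemma}\label{lem:chain}
Let $F:V\to\R^N$ be smooth and locally surjective at $x$, and let $\ell:\R^N\to\R$ be locally Lipschitz. Then
\begin{equation}\label{eq:chain}
\partial(\ell\circ F)(x)=J_F(x)^\T\partial\ell(F(x)),\qquad
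\partial_C(\ell\circ F)(x)=J_F(x)^\T\partial_C\ell(F(x)).
\end{equation}
If $\ell$ is convex and $x$ is a local minimizer of $\ell\circ F$, then $x$ is a global minimizer.
\end{lemma}

\begin{proof}
By~\cite[Theorem~10.6]{RW}, the inclusion $\subseteq$ always holds for $\partial$, and $\supseteq$ always holds for $\widehat\partial$. Let $s_\nu\in\widehat\partial\ell(y_\nu)$ with $y_\nu\to F(x)$ and $s_\nu\to s$. Local surjectivity gives $x_\nu\to x$ with $F(x_\nu)=y_\nu$ for large $\nu$. Then $J_F(x_\nu)^\T s_\nu\in\widehat\partial(\ell\circ F)(x_\nu)$, so $J_F(x)^\T s\in\partial(\ell\circ F)(x)$. This proves the first equality, and taking convex hulls gives the second. For the last assertion, $F(x)$ is a local minimizer of $\ell$, hence a global one.
\end{proof}

\subsection{Prototypical examples}\label{sec:examples}

\subsubsection{Sums of multiaffine units}

A multiaffine mapping $\phi$ into $\R^N$ is \emph{nondegenerate} if $\langle\lambda,\phi\rangle$ is nonconstant for each $\lambda\ne0$. A model of latent dimension $d$ often has the form
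\begin{equation}\label{eq:sum}
F(w_1,\dots,w_d)=\phi_1(w_1)+\dots+\phi_d(w_d).
\end{equation}
CP factorization is the case $\phi_r(z_1,\dots,z_k)=z_1\otimes\dots\otimes z_k$ with $z_j\in\R^{n_j}$. For samples $x_1,\dots,x_n\in\R^{d_0}$ and an interaction order $m\ge2$, put
\begin{equation}\label{eq:q}
q_i(p)=\sum_{I\subseteq[d_0],\,|I|=m}\ \prod_{j\in I}x_{ij}p_j,\qquad i\in[n].
\end{equation}
The predictions of a homogeneous FM of order $m$ are given by $\phi_r(p)=(q_i(p))_{i\in[n]}$. The pre-activations of a neural FM with $h$ hidden neurons are given by $\phi_r(p,a)=(a_sq_i(p))_{i\in[n],s\in[h]}$; cf.~\cite[Section~3.5.3]{GS}.

\subsubsection{Tensor networks}

Let $G=([k],E)$ be a connected graph, let $E(v)$ be the set of edges at the vertex $v$, and let $D$ be the \emph{bond dimension}. For arrays $z_v\in\R^{[D]^{E(v)}}$, define the $k$-linear form
\[
\omega_{G,D}(z_1,\dots,z_k)=\sum_{a\in[D]^E}\ \prod_{v=1}^kz_v(a|_{E(v)}).
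\]
The core $X_v$ consists of $n_v$ such arrays $X_{v,1},\dots,X_{v,n_v}$, called slices, and $n_v$ is its \emph{physical dimension}. The network represents the tensor
\[
\HI_{G,D}(X)=\big(\omega_{G,D}(X_{1,i_1},\dots,X_{k,i_k})\big)_{i_1,\dots,i_k}\in\R^{n_1\times\dots\times n_k}.
\]
Paths give tensor trains and deep linear networks, stars give Tucker factorizations, cycles give tensor rings, and grids give projected entangled pair states. Data enter through a linear surjection $\A:\R^{n_1\times\dots\times n_k}\to\R^N$, which we call a \emph{measurement map}. Examples are the identity, the selection of $N$ entries, and evaluation on $N$ linearly independent feature tensors.

\section{Local surjection property and subdifferential chain rule}\label{sec:main}

We start with an example that shows how much rank is needed.

\subsection{A failure of the chain rule at Birch rank $k(N-1)$}

\begin{example}\label{ex:sharp}
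Let $k,N\ge2$ and $R=N-1$. Place a vector $u_i\in\R^R$ in block $i$, and define $F=(F',f)$, with values in $\R^R\times\R$, by
\begin{equation}\label{eq:example}
F'=\sum_{i=1}^kA_iu_i,\qquad f=\sum_{i<j}u_i^\T C_{ij}u_j.
\end{equation}
Each entry of the $R\times R$ matrices $A_i$ and $C_{ij}$ is a form $\sum_{r=1}^{kR}\prod_{l\in I}z_{l,r}$ in new variables of its own, with $z_{l,r}$ placed in block $l$. Here $I=[k]\setminus\{i\}$ for $A_i$ and $I=[k]\setminus\{i,j\}$ for $C_{ij}$. When $k=2$, we take $C_{12}$ to be the identity instead. Then $F$ is $k$-linear.

We claim that $\Brk(F)=kR$. The critical set of each entry form is empty or has codimension $2kR$. Outside these sets, the mapping that sends the variables to the $u_i$ and the nonconstant entries is a submersion. To prove $\Brk(F)\ge kR$, we may therefore regard those entries as independent variables. Consider a critical point of $\langle\mu,F'\rangle+\tau f$ with $(\mu,\tau)\ne0$.
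\begin{itemize}
\item If $\mu\ne0$, differentiation in $A_i$ gives $\mu u_i^\T=0$, so all $u_i$ vanish.
\item If $\mu=0$ and $k=2$, then $f=\langle u_1,u_2\rangle$, and again all $u_i$ vanish.
\item If $\mu=0$ and $k\ge3$, differentiation in $C_{ij}$ gives $u_iu_j^\T=0$, so at most one $u_i$ is nonzero. Suppose $u_i\ne0$ and fix $j\ne i$. Differentiation in $u_j$ gives $C_{ij}^\T u_i=0$, where $C_{ij}=C_{ji}^\T$ if $i>j$. These are $R$ independent conditions on $C_{ij}$, in addition to the $(k-1)R$ conditions $u_l=0$, $l\ne i$.
\end{itemize}
In each case the codimension is at least $kR$. Since $f$ is critical wherever all $u_i$ vanish, the claim follows.

Choose a point $\bar x$ at which all $u_i$ vanish and all $A_i$ and $C_{ij}$ equal the identity. Put $\eta=\sum_i\|u_i\|^2$. As $x\to\bar x$,
\[
2f=\Big\|\sum_iu_i\Big\|^2-\eta+o(\eta),\qquad \|F'\|^2=\Big\|\sum_iu_i\Big\|^2+o(\eta).
\]
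Therefore
\begin{equation}\label{eq:trap}
2f\le\|F'\|^2\quad\text{near }\bar x.
\end{equation}
As $F(\bar x)=0$, the mapping $F$ is not locally surjective at $\bar x$.

Consider the piecewise linear loss $\ell(y',y_N)=\max\{y_N-\|y'\|_1,0\}$. By~\eqref{eq:trap}, $\ell\circ F$ vanishes near $\bar x$. On the other hand, $(s,1)\in\partial\ell(0)$ for all $s\in\{\pm1\}^R$. Since $\nabla f(\bar x)=0$ and $J_{F'}(\bar x)\ne0$, the vector $J_F(\bar x)^\T(s,1)$ is nonzero for some such $s$. Both rules in~\eqref{eq:chain} thus fail.

Finally, \eqref{eq:trap} shows that $\bar x$ is a local minimizer of $\|F'\|^2+(f-1)^2$ with value $1$. The value $0$ is attained by setting all $A_i=0$, keeping the $C_{ij}$, and taking $u_1=u_2$ of unit length and the other $u_i$ zero.
\end{example}

\subsection{An open mapping theorem for multilinear mappings}

Call a subspace $U\subseteq V$ an \emph{affine direction} of $F$ if $F$ is affine on $x+U$ for every $x\in V$. The next proposition is the main step. It shows that if a relatively open piece of a fiber has no regular point, then one fixed combination of the outputs has a critical manifold that is large in all affine directions at once.

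\begin{proposition}\label{prop:structure}
Let $F:V\to\R^N$ be polynomial, and suppose that regular points are not dense in some fiber of $F$. Then there are $\lambda\ne0$ and a nonempty smooth submanifold $M\subseteq\Crit(F_\lambda)$ such that
\begin{equation}\label{eq:structure}
\dim U-\dim(U\cap T_xM)\le N-1
\end{equation}
for every $x\in M$ and every affine direction $U$ of $F$.
\end{proposition}

\begin{proof}
Some open ball meets the fiber in a nonempty semialgebraic set without regular points. Inside it, choose a nonempty set $W$ that is relatively open in the fiber, is a smooth embedded submanifold, and on which $J_F$ has constant rank. The spaces $\ker J_F(x)^\T$ form a smooth vector bundle of positive rank over $W$. After shrinking $W$, we thus have a smooth mapping
\[
\Lambda:W\to\bbS^{N-1}\quad\text{with}\quad J_F(x)^\T\Lambda(x)=0\quad\text{for all }x\in W.
\]
Shrink $W$ once more so that the differential $D\Lambda$ has constant rank. Pick $\lambda\in\Lambda(W)$ and let $M=\Lambda^{-1}(\lambda)$. Then $M\subseteq\Crit(F_\lambda)$. By the constant rank theorem, $M$ is a submanifold with $T_xM=\ker D\Lambda(x)$.

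Fix $x\in M$ and an affine direction $U$. Put
\[
Y=J_F(x)U,\qquad r=\dim Y,\qquad K=U\cap\ker J_F(x),
\]
so that $K$ has codimension $r$ in $U$. Let $v\in K$. Because $F$ is affine on $x+U$, we have for all $t\in\R$
\[
F(x+tv)=F(x)\qquad\text{and}\qquad J_F(x+tv)U=Y.
\]
Since $W$ is relatively open in the fiber, the first identity gives $x+tv\in W$ for small $|t|$. In particular, $v\in T_xW$. The second identity shows that $\Lambda(x+tv)$ stays on the unit sphere of $Y^\perp$. This sphere has dimension $N-r-1$ and does not depend on $v$. Hence $\dim D\Lambda(x)K\le N-r-1$. It follows that $K\cap\ker D\Lambda(x)$, which is contained in $U\cap T_xM$, has codimension at most $r+(N-r-1)=N-1$ in $U$.
\end{proof}

If regular points are dense in every fiber, then $F$ is open. Indeed, the interior of $x+t\bbB$ then contains a regular point $x'$ with $F(x')=F(x)$, and the submersion theorem applies at $x'$. Two different choices of affine directions now give two theorems.

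\begin{theorem}\label{thm:main}
Let $F:V_1\times\dots\times V_k\to\R^N$ be $k$-affine. If
\[
\Brk(F)>k(N-1),
\]
then regular points are dense in every fiber of $F$, and $F$ is locally surjective everywhere. For all $k,N\ge2$, both conclusions can fail when $\Brk(F)=k(N-1)$.
\end{theorem}

\begin{proof}
Suppose that regular points are not dense in some fiber, and take $\lambda$ and $M$ from Proposition~\ref{prop:structure}. Each block $V_j$ is an affine direction. For $x\in M$, the space $T_xM$ contains $\bigoplus_j(V_j\cap T_xM)$, which has codimension at most $k(N-1)$ by~\eqref{eq:structure}. Thus $\codim\Crit(F_\lambda)\le k(N-1)$, a contradiction. The last assertion is Example~\ref{ex:sharp}.
\end{proof}

For sums of units, the number of blocks does not enter the bound.

\begin{theorem}\label{thm:width}
Let $\phi_1,\dots,\phi_d$ be nondegenerate multiaffine mappings into $\R^N$. If $d\ge N$, then regular points are dense in every fiber of the mapping~\eqref{eq:sum}, and this mapping is locally surjective everywhere. For every $N\ge2$, both conclusions can fail when $d=N-1$.
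\end{theorem}

\begin{proof}
Suppose that regular points are not dense in some fiber. Take $\lambda$ and $M$ from Proposition~\ref{prop:structure}, and fix $x\in M$. Let $\pi_r$ be the projection onto the variables $w_r$. Then $\pi_r(M)\subseteq\Crit(\langle\lambda,\phi_r\rangle)$, which has empty interior by nondegeneracy. Hence $\pi_r|_M$ is not a submersion at $x$, and some coordinate vector $e_r$ of the $r$th unit lies outside $\pi_r(T_xM)$.

The space $U=\operatorname{span}\{e_1,\dots,e_d\}$ is an affine direction, since it moves just one variable in each unit. If $\sum_rt_re_r\in T_xM$, then $t_re_r\in\pi_r(T_xM)$, and so $t_r=0$, for every $r$. Thus $U\cap T_xM=\{0\}$, and~\eqref{eq:structure} gives $d\le N-1$, a contradiction.

For the last assertion, take $\phi_r(u,v,a,b)=(ua+vb,uv)$ with $u,v\in\R$ and $a,b\in\R^{N-1}$. The sum of $N-1$ such units is~\eqref{eq:example} with $k=2$ and with the entries of $A_1,A_2$ as variables. The conclusions of Example~\ref{ex:sharp} at $\bar x$ apply to it unchanged.
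\end{proof}

Combining these theorems with Lemma~\ref{lem:chain} and Example~\ref{ex:sharp} gives the following.

\begin{corollary}\label{cor:chain}
Under the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:width}, the chain rules~\eqref{eq:chain} hold at every point for every locally Lipschitz $\ell:\R^N\to\R$. If $\ell$ is convex, every local minimizer of $\ell\circ F$ is global. For $N\ge2$, neither threshold can be lowered for either conclusion.
\end{corollary}

\subsection{A global error bound}

The preceding argument gives no control over the size of the ball covered by $F(x+t\bbB)$. Compactness does not help, because the lower-order terms in the expansion of $F$ at $x$ are unbounded in $x$. At a higher rank, still linear in $N$, we can remove their influence by a topological argument.

\begin{theorem}\label{thm:holder}
Let $F:V_1\times\dots\times V_k\to\R^N$ be $k$-affine with $k$-linear part $P$. If $\Brk(P)\ge2^{k+1}N$, then $F$ is surjective, and there is a constant $C$, depending only on $P$, such that
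\begin{equation}\label{eq:holder}
\dist\big(x,F^{-1}(y)\big)\le C\|F(x)-y\|^{1/k}\qquad\text{for all }x\in V,\ y\in\R^N.
\end{equation}
\end{theorem}

Equivalently, $F(x+t\bbB)\supseteq F(x)+(t/C)^k\bbB$ for all $x$ and all $t>0$. The exponent cannot be improved, even locally, as the case $F=P$, $x=0$ shows.

We need a Borsuk--Ulam theorem for products of spheres. It is a special case of the results of Fadell and Husseini~\cite{FH} and Ramos~\cite{Ram}, and we include the standard proof. For $u=(u_1,\dots,u_m)$ and $s\in\{\pm1\}^m$, write $u^s=(s_1u_1,\dots,s_mu_m)$.

\begin{lemma}\label{lem:BU}
For every continuous $g:\bbS^{p}\times\bbS^{2p}\times\dots\times\bbS^{2^{m-1}p}\to\R^p$, there is a point $u$ such that $g(u^s)=g(u)$ for all $s\in\{\pm1\}^m$.
\end{lemma}

\begin{proof}
For nonempty $I\subseteq[m]$, let $\chi_I(s)=\prod_{j\in I}s_j$ and $g_I(u)=\sum_s\chi_I(s)g(u^s)$. By Fourier inversion on $\{\pm1\}^m$, it suffices to find a common zero of the $g_I$. Since $g_I(u^s)=\chi_I(s)g_I(u)$, these mappings define a section of the bundle $\bigoplus_I(\bigotimes_{j\in I}\gamma_j)^{\oplus p}$ over $\prod_j\R\mathrm{P}^{2^{j-1}p}$, where $\gamma_j$ is the tautological line bundle of the $j$th factor. The top Stiefel--Whitney class of this bundle is
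\[
\prod_{I\ne\varnothing}\Big(\sum_{j\in I}t_j\Big)^p\ \in\ \mathbb{F}_2[t_1,\dots,t_m]\big/\big(t_j^{\,2^{j-1}p+1}:j\in[m]\big).
\]
Exactly $2^{j-1}$ sets $I$ have largest element $j$. In the lexicographic order with $t_m>\dots>t_1$, the leading monomial of the product is therefore $\prod_jt_j^{\,2^{j-1}p}$, which is nonzero in the quotient. Hence the class is nonzero, and every section has a zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Write points of $V$ as $(v,w)$ with $v\in V'=V_1\times\dots\times V_{k-1}$ and $w\in V_k$. Then $P(v,w)=Q(v)w$ for a $(k-1)$-linear matrix-valued mapping $Q$.

\smallskip
\emph{Step 1: $Q(v)$ is surjective outside a set of large codimension.}
Fix $\lambda\ne0$, put $\psi(v)=Q(v)^\T\lambda$, and let $\gamma$ be the codimension of $\psi^{-1}(0)$ in $V'$. This is a real version of the geometric rank of~\cite{KMZ}, and we compare it with the Birch rank in the usual way. Choose a submanifold $Z\subseteq\psi^{-1}(0)$ of codimension $\gamma$ on which $J_\psi$ has constant rank. This rank is at most $\gamma$, because $T_vZ\subseteq\ker J_\psi(v)$. The function $P_\lambda(v,w)=\langle\psi(v),w\rangle$ is critical on
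\[
\{(v,w):v\in Z,\ J_\psi(v)^\T w=0\},
\]
which is a manifold of codimension at most $2\gamma$. Hence $\gamma\ge\Brk(P)/2\ge2^kN$. Taking the union over $\lambda\in\bbS^{N-1}$, we find that $\Delta=\{v:Q(v)\text{ is not surjective}\}$ satisfies
\[
\codim\Delta\ge2^kN-(N-1)>(2^k-2)N.
\]

\smallskip
\emph{Step 2: a product of spheres that avoids $\Delta$.}
Let $\Sigma=\prod_{j=1}^{k-1}\bbS^{2^jN}$, which has dimension $(2^k-2)N$. Consider tuples $L=(L_1,\dots,L_{k-1})$ of linear mappings $L_j:\R^{2^jN+1}\to V_j$, and write $Lu=(L_ju_j)_j$. For fixed $u\in\Sigma$, the mapping $L\mapsto Lu$ is a linear surjection onto $V'$. Thus $\{L:Lu\in\Delta\}$ has codimension $\codim\Delta>\dim\Sigma$, and the union of these sets over $u\in\Sigma$ has positive codimension. Fix $L$ outside this union. By compactness, there are $\sigma,\rho>0$ such that
\begin{equation}\label{eq:sigma}
\|Q(Lu)^\T\lambda\|\ge\sigma\|\lambda\|\quad\text{and}\quad\|Lu\|\le\rho\qquad\text{for all }u\in\Sigma,\ \lambda\in\R^N.
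\end{equation}
Put $\varepsilon=\sigma/2$ and $C_0=\rho+1/\varepsilon$. These choices involve only $P$.

\smallskip
\emph{Step 3: approximate solvability, whatever the lower-order terms.}
Let $\Phi$ be any $k$-affine mapping with $k$-linear part $P$ and $\Phi(0)=0$, and let $a\in\R^N$ be a unit vector. We claim that
\begin{equation}\label{eq:half}
\|\Phi(z)-a\|\le\tfrac12\quad\text{for some }z\text{ with }\|z\|\le C_0.
\end{equation}
Write $\Phi(v,w)=b(v)+A(v)w$. Here $b$ and $A$ are affine in each block of $v$, $b(0)=0$, and the terms of $A$ that involve all $k-1$ blocks add up to $Q$. Averaging over $s\in\{\pm1\}^{k-1}$ therefore gives
\begin{equation}\label{eq:average}
\frac1{2^{k-1}}\sum_sb(v^s)=0,\qquad\frac1{2^{k-1}}\sum_ss_1\cdots s_{k-1}A(v^s)=Q(v).
\end{equation}
Define the residual and the solution of a ridge regression by
\[
r(v)=\big(I+\varepsilon^{-2}A(v)A(v)^\T\big)^{-1}a,\qquad w(v)=\varepsilon^{-2}A(v)^\T r(v).
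\]
They are continuous in $v$ and satisfy $a=r(v)+A(v)w(v)$. Taking the inner product with $r(v)$ yields $\|r(v)\|^2+\varepsilon^{-2}\|A(v)^\T r(v)\|^2\le\|r(v)\|$. Hence $\|r(v)\|\le1$, and
\begin{equation}\label{eq:ridge}
\|A(v)^\T r(v)\|\le\varepsilon,\qquad\|w(v)\|\le1/\varepsilon\qquad\text{for all }v\in V'.
\end{equation}

Apply Lemma~\ref{lem:BU}, with $m=k-1$ and $p=2N$, to the mapping $u\mapsto(b(Lu),r(Lu))$ on $\Sigma$. We obtain $v=Lu$ such that $b(v^s)=b(v)$ and $r(v^s)=r(v)$ for all $s$. By~\eqref{eq:average}, we have $b(v)=0$ and
\[
Q(v)^\T r(v)=\frac1{2^{k-1}}\sum_ss_1\cdots s_{k-1}A(v^s)^\T r(v^s).
\]
The right side has norm at most $\varepsilon$ by~\eqref{eq:ridge}. So~\eqref{eq:sigma} gives $\|r(v)\|\le\varepsilon/\sigma=1/2$. The point $z=(v,w(v))$ satisfies $\Phi(z)=a-r(v)$ and $\|z\|\le C_0$, which proves~\eqref{eq:half}.

\smallskip
\emph{Step 4: iteration.}
Let $\delta=\|y-F(x)\|>0$. The mapping
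\[
\Phi(z)=\delta^{-1}\big(F(x+\delta^{1/k}z)-F(x)\big)
\]
is $k$-affine, vanishes at $0$, and has $k$-linear part $P$. Applying~\eqref{eq:half} with $a=(y-F(x))/\delta$, we find $x'$ with
\[
\|x'-x\|\le C_0\delta^{1/k},\qquad\|y-F(x')\|\le\delta/2.
\]
Repeat this step, stopping if the residual vanishes. The iterates converge to a point of $F^{-1}(y)$ within distance $C_0\delta^{1/k}\sum_{i\ge0}2^{-i/k}$ of $x$. This proves~\eqref{eq:holder} with $C=C_0/(1-2^{-1/k})$.
\end{proof}

The theorem makes the absence of spurious local minima quantitative.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:holder}, let $\ell:\R^N\to\R$ be convex with a minimizer $y^\star$. For all $x\in V$ and $\theta\in[0,1]$, there is $x'$ such that
\[
\|x'-x\|\le C\big(\theta\|F(x)-y^\star\|\big)^{1/k},\qquad
\ell(F(x'))-\ell(y^\star)\le(1-\theta)\big(\ell(F(x))-\ell(y^\star)\big).
\]
\end{corollary}

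\begin{proof}
Apply~\eqref{eq:holder} with $y=(1-\theta)F(x)+\theta y^\star$, and use convexity.
\end{proof}

\subsection{Tensor generalizations}

We first settle the conjecture of~\cite[Section~3.4]{GS}, for tensors of every order. Let $\HI_{\mathrm{CP}}$ denote the CP mapping of latent dimension $d$ into $\R^{n_1\times\dots\times n_k}$.

\begin{corollary}\label{cor:CP}
If $\A$ is a measurement map onto $\R^N$ and $d\ge N$, then $\A\circ\HI_{\mathrm{CP}}$ is locally surjective everywhere. In particular, so is $\HI_{\mathrm{CP}}$ when $d\ge n_1\cdots n_k$. For $k=3$ and $n_1=1$, the latter condition is also necessary.
\end{corollary}

\begin{proof}
Rank-one tensors span the tensor space and include $0$. Hence $\A(z_1\otimes\dots\otimes z_k)$ is a nondegenerate unit, and Theorem~\ref{thm:width} applies.

For $k=3$ and $n_1=1$, the mapping is $\sum_{r=1}^dx_ry_rz_r^\T$ with scalars $x_r$. Let $d<n_2n_3$. Take $x=0$, choose the $y_rz_r^\T$ to be distinct matrix units, and let $E_0$ be a further matrix unit. At all nearby parameters, the $d$ matrices $y_rz_r^\T$ and $E_0$ remain linearly independent. Thus no nonzero multiple of $E_0$ is attained nearby.
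\end{proof}

\begin{remark}\label{rmk:correction}
The case $n_1=1$ is the generalized matrix factorization of~\cite{GS}. Proposition~3.18 there asserts local surjectivity everywhere for $d\ge n_2+n_3+\min\{n_2,n_3\}$. Corollary~\ref{cor:CP} shows that this fails, for example when $n_2=n_3=4$ and $d=12$. The proof there first perturbs the zero entries of $x$, and this can leave the fiber. The correct threshold is $n_2n_3$.
\end{remark}

A general tensor network is not a sum of independent units, so we estimate its Birch rank. Let $\kappa$ be the edge connectivity of $G$, that is, the least number of edges in a cut. We use the following fact, which Vrana and Christandl~\cite{VC} derive from a theorem of Lov\'asz, Saks and Schrijver~\cite{LSS}: there are vectors $c_e\in\mathbb{Z}^{|E|-\kappa}$, $e\in E$, such that any $|E|-\kappa$ of them are linearly independent and $\langle c_e,c_{e'}\rangle=0$ whenever $e$ and $e'$ have no common vertex. The degeneration at the end of the next proof is also theirs.

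\begin{lemma}\label{lem:rank}
For each connected graph $G$ there is $c_G>0$ such that
\[
\Brk(\A\circ\HI_{G,D})\ge2\max\{D,c_GD^\kappa\}
\]
for all $D$, all physical dimensions, and all measurement maps $\A$.
\end{lemma}

\begin{proof}
For a form $f$ of degree $k$, let $\beta(f)$ be the codimension of its complex critical set. A linear substitution $L$ does not increase $\beta$. Indeed, the preimage under $L$ of the critical set of $f$ is critical for $f\circ L$, and taking a linear preimage does not increase the codimension of a complex algebraic cone. Passing to a limit of forms does not increase $\beta$ either, by upper semicontinuity of fiber dimension in projective families. The diagonal form $\tau_d=\sum_{r=1}^d\prod_{v=1}^kz_{v,r}$ has $\beta(\tau_d)=2d$, because a product is critical exactly when at least two of its factors vanish.

Let $F=\A\circ\HI_{G,D}$ and $\lambda\ne0$. The tensor $\A^*\lambda$ has a nonzero entry, say at $(i_1,\dots,i_k)$. Setting all slices other than the $X_{v,i_v}$ to zero turns $F_\lambda$ into a nonzero multiple of $\omega_{G,D}$. Hence
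\[
\codim\Crit(F_\lambda)\ge\beta(F_\lambda)\ge\beta(\omega_{G,D}).
\]
Since $G$ is connected, restricting each $z_v$ to constant multi-indices turns $\omega_{G,D}$ into $\tau_D$. So $\beta(\omega_{G,D})\ge2D$.

Next, $\sum_ea_ec_e$ takes $O(D^{|E|-\kappa})$ values as $a$ ranges over $[D]^E$, with a constant depending only on $G$. Some value $g$ is therefore taken $d\ge c_GD^\kappa$ times. By orthogonality, we can write
\[
\Big\|\sum_ea_ec_e-g\Big\|^2=\sum_v\alpha_v(a|_{E(v)})
\]
for suitable functions $\alpha_v$. Multiply each variable $z_v(b)$ by $t^{\alpha_v(b)}$ and let $t\downarrow0$. Exactly the $d$ terms of $\omega_{G,D}$ with $\sum_ea_ec_e=g$ survive. Since $|E(v)|\ge\kappa$, the vectors $c_e$ with $e\notin E(v)$ are independent, so such an $a$ is determined by $a|_{E(v)}$ for any $v$. The surviving terms thus have disjoint variables, and $\beta(\omega_{G,D})\ge2d$.
\end{proof}

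\begin{theorem}\label{thm:network}
Let $G$ be a connected graph on $k\ge2$ vertices with edge connectivity $\kappa$, and put $D_\ast=\max\{D,c_GD^\kappa\}$.
\begin{enumerate}
\item[(i)] If $2D_\ast>k(N-1)$, then for all physical dimensions and every measurement map $\A$ onto $\R^N$, the mapping $\A\circ\HI_{G,D}$ is locally surjective everywhere. In particular, the chain rules~\eqref{eq:chain} hold everywhere, and convex losses have no spurious local minima.
\item[(ii)] If $D_\ast\ge2^kN$, then each of these mappings satisfies~\eqref{eq:holder} for some $C$.
\item[(iii)] If $D^\kappa<N$ and all $n_v\ge N$, then the chain rules~\eqref{eq:chain} fail at some point for some measurement map onto $\R^N$ and some piecewise linear loss.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:rank}, Theorems~\ref{thm:main} and~\ref{thm:holder}, and Lemma~\ref{lem:chain}.

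For (iii), take a cut with edge set $E_0$ of size $\kappa$, and put $R=D^\kappa\le N-1$. At each vertex $v$, label some of the slices by the elements of $[D]^{E(v)\cap E_0}$, and label one further slice by $\ast$. This is possible because $n_v\ge R+1$. Define a point $\bar X$ as follows. The slice labeled $b$ is the indicator of the multi-index that equals $b$ on $E(v)\cap E_0$ and equals $1$ on the other edges. All remaining slices, including $\ast$, are zero.

For $a\in[D]^{E_0}$, choose the slice labeled $a|_{E(v)\cap E_0}$ at each vertex $v$ on the first side of the cut. Contracting that side gives a vector $p_a(X)\in\R^{[D]^{E_0}}=\R^R$, and $p_a(\bar X)$ is the $a$th basis vector. Define $p_\ast(X)$ like $p_{(1,\dots,1)}(X)$, but with the slice $\ast$ at one vertex. Then $p_\ast$ vanishes at $\bar X$ and has a nonzero derivative there. Define $q_a$ and $q_\ast$ likewise on the second side. The $R+1$ quantities
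\[
\langle q_a,p_\ast\rangle+\langle p_a,q_\ast\rangle\quad(a\in[D]^{E_0}),\qquad\langle p_\ast,q_\ast\rangle
\]
are linear measurements of $\HI_{G,D}(X)$. They involve disjoint sets of entries, so they are independent.

These measurements have the form~\eqref{eq:example} for two blocks, with $u_1=p_\ast$, $u_2=q_\ast$, and $A_1,A_2$ equal to the identity at $\bar X$. Thus~\eqref{eq:trap} holds near $\bar X$, while $\nabla f(\bar X)=0$ and $J_{F'}(\bar X)\ne0$. The piecewise linear loss of Example~\ref{ex:sharp} therefore violates~\eqref{eq:chain}. If $N>R+1$, add further independent measurements and let the loss ignore them.
\end{proof}

For a fixed graph, the worst-case threshold for $D$ is thus of order $N^{1/\kappa}$. It is of order $N$ for tensor trains and Tucker factorizations, and of order $\sqrt N$ for tensor rings.

\subsection{Neural extensions}

We finish with the neural models that motivated~\cite{GS}. Let $\theta$ denote the parameters of all layers that follow the multilinear one.

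\begin{corollary}\label{cor:neural}
Suppose that the polynomials $q_1,\dots,q_n$ in~\eqref{eq:q} are linearly independent. Let $F$ be either the prediction mapping of the FM of order $m$ with $d\ge n$, or the pre-activation mapping of the neural FM with $d\ge nh$. Then $F$ is locally surjective everywhere. For every locally Lipschitz $\ell$, the objective $L(\theta,w)=\ell(\theta,F(w))$ satisfies
\[
\partial_CL(\theta,w)=\big\{(g,J_F(w)^\T s):(g,s)\in\partial_C\ell(\theta,F(w))\big\}
\]
at every point.
\end{corollary}

\begin{proof}
The polynomials $q_i(p)$ are multiaffine, linearly independent, and zero at the origin. The same is true of the polynomials $a_sq_i(p)$. So Theorem~\ref{thm:width} applies with $N=n$ or $N=nh$. The mapping $(\theta,w)\mapsto(\theta,F(w))$ is then open as well, and Lemma~\ref{lem:chain} gives the formula.
\end{proof}

For the two-layer neural FM, this supplies the local surjectivity needed in the explicit subdifferential formula of~\cite[Corollary~3.22]{GS}. The independence assumption is necessary for local surjectivity, since otherwise the range of $F$ lies in a hyperplane. For $m=2$ and samples with at least two nonzero features, it follows from the support condition of~\cite[Corollary~3.14]{GS}, and it also allows dense data. On the other hand, when that support condition holds, the bound $d\ge2d_0-1$ of~\cite{GS} for the plain FM can be smaller than ours.

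\section{Concluding remarks}\label{sec:conclusion}

We have shown that a $k$-affine mapping with $N$ outputs is open, and so obeys exact chain rules, once its Birch rank exceeds $k(N-1)$. For sums of nondegenerate multiaffine units, $N$ units suffice. Both bounds are optimal within their classes. A Birch rank of $2^{k+1}N$ for the $k$-linear part gives a global H\"older error bound.

Several questions remain. We do not know whether the exponential dependence on $k$ in Theorem~\ref{thm:holder} is needed, and our constant $C$ comes from a compactness argument. Optimality over a class of models also does not mean optimality for each member. Structured measurements, such as a fully observed matrix or tensor, can require far fewer than $N$ units, and we have not determined the exact threshold for CP factorization in general formats. Finally, symmetric factorizations are not multiaffine, and the pre-activations of neural matrix factorization can be linearly dependent. Local surjectivity can fail for these models at every width, so their subdifferentials require other methods.

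\begin{thebibliography}{99}\small

\bibitem{TS} L.~Tian and A.~M.-C.~So, ``Testing stationarity concepts for ReLU networks: Hardness, regularity, and robust algorithms,'' arXiv:2302.12261, 2023.

\bibitem{GS} J.~Guan and A.~M.-C.~So, ``On subdifferential chain rule of matrix factorization and beyond,'' arXiv:2410.05022, 2024.

\bibitem{Beh} E.~Behrends, ``Where is matrix multiplication locally open?,'' \emph{Linear Algebra Appl.}, vol.~517, 2017.

\bibitem{NR} M.~Nouiehed and M.~Razaviyayn, ``Learning deep models: Critical points and local openness,'' arXiv:1803.02968, 2018.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, ``The effect of smooth parametrizations on nonconvex optimization landscapes,'' arXiv:2207.03512, 2022.

\bibitem{Hor} C.~Horowitz, ``An elementary counterexample to the open mapping principle for bilinear maps,'' \emph{Proc. Amer. Math. Soc.}, vol.~53, 1975.

\bibitem{AS} A.~A.~Agrachev and Yu.~L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

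\bibitem{BMP} F.~Boarotto, R.~Monti, and F.~Palmurella, ``Third order open mapping theorems and applications to the end-point map,'' arXiv:1907.11016, 2019.

\bibitem{Bir} B.~J.~Birch, ``Forms in many variables,'' \emph{Proc. Roy. Soc. London Ser. A}, vol.~265, 1962.

\bibitem{KZ} D.~Kazhdan and T.~Ziegler, ``Properties of high rank subvarieties of affine spaces,'' \emph{Geom. Funct. Anal.}, vol.~30, 2020.

\bibitem{LS} A.~Lampert and A.~Snowden, ``Two improvements in Birch's theorem on forms,'' arXiv:2406.18498, 2024.

\bibitem{LSZ} A.~Lampert, A.~Snowden, and T.~Ziegler, ``Polynomial bounds for Birch's theorem,'' arXiv:2512.00697, 2025.

\bibitem{BL} B.~Baily and A.~Lampert, ``Strength is bounded linearly by Birch rank,'' arXiv:2410.00248, 2024.

\bibitem{CY} Q.~Chen and K.~Ye, ``Geometry of multilinear varieties over infinite fields and its applications,'' arXiv:2605.04859, 2026.

\bibitem{HV} B.~D.~Haeffele and R.~Vidal, ``Global optimality in tensor factorization, deep learning, and beyond,'' arXiv:1506.07540, 2015.

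\bibitem{FWBH} Z.~Furman, S.~W\"aldchen, Y.~Bei, and L.~Hodgkinson, ``Benign loss landscapes can coexist with worst-case hardness,'' arXiv:2609.13057, 2026.

\bibitem{CLL} Z.~Chen, Y.~Li, and J.~Lu, ``Tensor ring decomposition: Optimization landscape and one-loop convergence of alternating least squares,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~41, 2020.

\bibitem{DLS} T.~Ding, D.~Li, and R.~Sun, ``Suboptimal local minima exist for wide neural networks with smooth activations,'' \emph{Math. Oper. Res.}, vol.~47, 2022.

\bibitem{ERA} A.~Elhishi, C.~Roux, and A.~d'Aspremont, ``Sharp worst-case Kurdyka--\L{}ojasiewicz exponents for deep matrix factorization,'' arXiv:2612.01289, 2026.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis}. Springer, 2009.

\bibitem{Cla} F.~H.~Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

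\bibitem{FH} E.~Fadell and S.~Husseini, ``An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems,'' \emph{Ergodic Theory Dynam. Systems}, vol.~8$^*$, 1988.

\bibitem{Ram} E.~A.~Ramos, ``Equipartition of mass distributions by hyperplanes,'' \emph{Discrete Comput. Geom.}, vol.~15, 1996.

\bibitem{KMZ} S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam, ``Geometric rank of tensors and subrank of matrix multiplication,'' \emph{Discrete Analysis}, 2023.

\bibitem{VC} P.~Vrana and M.~Christandl, ``Entanglement distillation from Greenberger--Horne--Zeilinger shares,'' \emph{Comm. Math. Phys.}, vol.~352, 2017.

\bibitem{LSS} L.~Lov\'asz, M.~Saks, and A.~Schrijver, ``Orthogonal representations and connectivity of graphs,'' \emph{Linear Algebra Appl.}, vol.~114/115, 1989; correction, vol.~313, 2000.

\end{thebibliography}

\end{document}
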